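# The structure and complexity of feasible weights for non-coercive penalty functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gonzaga and Castillo proved that, under a constraint qualification, a smoothed exact penalty method reaches feasible minimizers with a bounded weight. We study the set of weights that give feasible minimizers when the smoothing parameter is small. For a convex problem with a Slater point and a compact optimal set, let $\ell$ and $u$ be the least and greatest sup norms of its Lagrange multipliers, and let $\kappa>0$ be the slope of the penalty at the origin. Weights above $u/\kappa$ work and weights below $\ell/\kappa$ do not. We show that little more can be said.

For every penalty in their class, we construct linear programs with $m$ constraints on which this set has $2^{\Omega(m)}$ connected components. The order of the exponent is optimal for semialgebraic penalties. If the penalty has a polynomially decaying tail and its derivative is Hölder continuous at the origin, it is NP-hard to decide whether the infimum of the set is near $\ell/\kappa$ or near $u/\kappa$. The same holds for the point beyond which all weights work. For the softplus and hyperbolic penalties and non-smooth convex problems, the sets that occur strictly between the two bounds are exactly the $F_\sigma$ sets.

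## 1 Introduction

We deal with the problem

$$(P)\qquad \begin{array}{rl}\text{minimize} & f_0(x)\\ \text{subject to} & f_i(x)\le 0,\quad i=1,\dots,m,\end{array}$$

where the functions $f_i:\mathbb R^n\to\mathbb R$ are convex, the Slater condition holds, and the optimal set is nonempty and compact. Let $\Lambda$ be the set of Lagrange multipliers, and put

$$\ell=\min_{\lambda\in\Lambda}\|\lambda\|_\infty,\qquad u=\max_{\lambda\in\Lambda}\|\lambda\|_\infty .$$

Zangwill's exact penalty function $f_0+\beta\sum_i f_i^+$ [18] depends on the weight $\beta$ in a simple way. All its minimizers are feasible if $\beta>\ell$, and none is feasible if $\beta<\ell$; see Bertsekas [4]. For a linear program, this threshold can be computed in polynomial time.

Gonzaga and Castillo [8] replace $t^+$ by a smooth approximation $\theta$ with $\kappa=\theta'(0)>0$, and minimize

$$f_{\beta,r}(x)=f_0(x)+\beta r\sum_{i=1}^m\theta\Big(\frac{f_i(x)}{r}\Big).\tag{1}$$

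Their algorithm halves $r$ at each iteration and doubles $\beta$ after each infeasible iterate. They prove that only finitely many iterates are infeasible, so the feasibility property of the exact penalty survives smoothing. We ask whether the threshold survives as well.

Call $\beta$ a *feasible weight* if, for all small $r$, the function (1) has minimizers and all of them are feasible. Let $G$ be the set of feasible weights. There are two candidates for a threshold:

$$\beta^-=\inf G,\qquad \beta^+=\inf\{\beta>0\mid(\beta,\infty)\subset G\}.$$

A routine duality argument (Lemma 2.1) gives

$$\ell/\kappa\le\beta^-\le\beta^+\le u/\kappa.\tag{2}$$

For a linear program, $\ell$ and $u$ are found by solving linear programs over $\Lambda$. If the multiplier is unique, (2) settles the question.

Our main result, Theorem 3.4, is that when $\ell<u$ the behavior between these bounds can be prescribed. Given a piecewise linear function $g$, described by a circuit, we build a linear program whose penalized minimizers are feasible where $g(\kappa\beta)\le-1$ and infeasible where $g(\kappa\beta)\ge1$. This holds for all $r\in(0,1]$ and for all $\kappa\beta$ in $[\ell,u]$, apart from arbitrarily small margins at the two ends. The program satisfies the hypotheses that [8] makes on the problem. There are two consequences.

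- For every $\theta$ in the class of [8], the set $G$ can have $2^{\Omega(m)}$ connected components, even when $u=2\ell$. If $\theta$ is semialgebraic, a linear program cannot produce more than $2^{O(m)}$.
- Suppose that $\theta$ decays polynomially at $-\infty$ and that $\theta'$ is Hölder continuous at $0$, as in all the examples of [8]. Then for each of $\beta^-$ and $\beta^+$, it is NP-hard to tell which end of (2) it is close to. The ratio $u/\ell$ may be exponentially large.

For non-smooth convex problems and the softplus or hyperbolic penalty, we obtain an exact description. The sets $G\cap(\ell/\kappa,u/\kappa)$ are precisely the $F_\sigma$ subsets of this interval, and three variables suffice to produce each of them. For instance, the feasible weights in the interval can be exactly the rational ones.

**Comparison with other works.** Thresholds for *approximate* feasibility are well understood. Truemper [16] and Pinar and Zenios [13] obtain them for quadratic and linear-quadratic penalties. Li, Grigas and Atamtürk [9] show that the softplus penalty has violations of order $r$ for every $\beta>\ell$.

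The general results that we know on *exact* feasibility are sufficient conditions. Liu, Wang and Zhao [10] extend finite feasibility to stationary points under a generalized Mangasarian-Fromovitz condition. Tatarenko and Nedić [15] give an explicit sufficient weight for a Huber penalty with linear constraints, in terms of a Hoffman constant. We know of no earlier lower bound on the number of components of $G$, or on the cost of locating them.

Exponentially long solution paths are known in parametric linear programming (Murty [12]), for support vector machines (Gärtner, Jaggi and Maria [7]) and for the Lasso (Mairal and Yu [11]). Disser and Skutella [5] encode NP-hard problems in the paths of the simplex method, and Sharma [14] studies the complexity of tuning the Lasso through its long path. Our construction is in the same spirit. The difference is that we cannot impose any constraint on the penalized problem. Every auxiliary inequality is itself penalized by the given function $\theta$, and must be satisfied by the minimizer. We must also fix both $\ell$ and $u$, in order to match (2).

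Two devices in Lemma 3.1 are borrowed. One is Yarotsky's sawtooth approximation of the parabola [17], in the polyhedral form of Beach, Hildebrand and Huchette [3]. The other is the evaluation of a circuit by geometrically decreasing costs, used for instance by Fearnley, Goldberg, Hollender and Savani [6].

Sect. 2 gives the definitions and proves (2). Sect. 3 contains the construction, a small example and the hardness results. Sect. 4 treats non-smooth convex problems.

## 2 Problem and Penalty Weights

Throughout, $f_0,\dots,f_m$ are finite convex functions on $\mathbb R^n$. A point is *interior* if it satisfies all constraints strictly. We assume:

(A1) The optimal set of (P) is nonempty and compact.

(A2) There is an interior point.

Let $v$ be the optimal value and $L(x,\lambda)=f_0(x)+\sum_i\lambda_if_i(x)$. By (A2), the multiplier set

$$\Lambda=\{\lambda\ge0\mid L(x,\lambda)\ge v\text{ for all }x\}$$

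is nonempty and compact, so $\ell$ and $u$ are well defined.

**The penalty functions.** We use the class of [8]. It consists of the functions $\theta:\mathbb R\to\mathbb R_+$ such that:

(i) $\theta$ is convex and differentiable, with $\kappa=\theta'(0)>0$.

(ii) $\theta(t)\to0$ as $t\to-\infty$.

(iii) $\theta(t)/t\to1$ as $t\to+\infty$.

Then $\theta'$ is continuous and nondecreasing, with limits $0$ and $1$. In particular $\kappa\le1$. We write $\theta_r(t)=r\theta(t/r)$. The gradient inequality gives three more properties:

(iv) $\theta(t)-t\theta'(t)\le\theta(0)$, and hence $-t\theta'(t)\le\theta(0)$, for all $t$.

(v) $\tau\theta'(-\tau)\le2\theta(-\tau/2)$ for $\tau\ge0$.

(vi) For each $\mu\in(0,1)$ there is $K$ such that $\theta(t)\ge\mu t^+-K$ for all $t$.

The following hypotheses are used only where they are named.

(T1) There are integers $C,p\ge1$ such that $\theta(-\tau)\le C\tau^{-1/p}$ for $\tau\ge1$, and $|\theta'(t)-\kappa|\le C|t|^{1/p}$ for $|t|\le1$.

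(T2) The function $\psi(\xi)=\log\theta'(-e^\xi)$ is strictly concave on the interval where it is finite.

**Examples.** Four penalties are listed in [8]: the softplus function $\log(1+e^t)$, the hyperbolic function $(t+\sqrt{t^2+4})/2$, and the double integrals of the centered rectangular and triangular pulses. Each has a Lipschitz derivative and satisfies $\theta(-\tau)\le1/\tau$, so (T1) holds.

All four satisfy (T2) as well. For the hyperbolic function, $\psi'(\xi)=-a(1+a)$, where $a=e^\xi/\sqrt{e^{2\xi}+4}$ is strictly increasing. For the other three, $\log\theta'$ is concave and strictly increasing on $\{t<0\mid\theta'(t)>0\}$, and $-e^\xi$ is strictly concave.

**The feasible weights.** A pair $(\beta,r)$ of positive numbers is *feasible* if $f_{\beta,r}$ has minimizers and all of them are feasible for (P). Thus $\beta\in G$ means that $(\beta,r)$ is feasible for all small $r$.

Multiplying $f_0$ by a positive constant multiplies $\ell$, $u$ and $G$ by the same constant. We may therefore normalize $u$, and we need not impose the condition $\beta\ge1$ of [8].

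The next lemma uses the usual multiplier estimates of penalty methods; see Auslender, Cominetti and Haddou [1].

**Lemma 2.1** *(a) If $\beta>\ell$, then $f_{\beta,r}$ has minimizers for every $r>0$.*

*(b) If $\kappa\beta>u$, then $\beta\in G$. If $\kappa\beta<\ell$, then $\beta\notin G$.*

*Proof.* (a) Take $\beta_1\in(\ell,\beta)$. A multiplier of norm $\ell$ gives

$$f_0+\beta_1\sum_if_i^+\ge v+(\beta_1-\ell)\sum_if_i^+.$$

So the minimizers of the convex function on the left are the optimal solutions of (P). By (A1), its level sets are bounded. By (vi) with $\mu=\beta_1/\beta$,

$$f_{\beta,r}\ge f_0+\beta_1\sum_if_i^+-\beta rmK\ge v-\beta rmK.\tag{3}$$

Hence $f_{\beta,r}$ has bounded level sets and attains its minimum.

(b) Fix $\beta$, let $r_j\to0$, and let $x^j$ minimize $f_{\beta,r_j}$. Put $\lambda^j_i=\beta\theta'(f_i(x^j)/r_j)\in[0,\beta]$. The functions $f_{\beta,r_j}$ and $L(\cdot,\lambda^j)$ have the same directional derivatives at $x^j$, so $x^j$ minimizes both. By (iv), for every $x$,

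$$f_{\beta,r_j}(x^j)\le L(x^j,\lambda^j)+\beta r_jm\theta(0)\le L(x,\lambda^j)+\beta r_jm\theta(0).$$

Thus the accumulation points of $(\lambda^j)$ lie in $\Lambda$ whenever $\liminf f_{\beta,r_j}(x^j)\ge v$. This condition holds if $\beta>\ell$, by (3). It also holds if all $x^j$ are feasible.

If $\kappa\beta>u$ and all $x^j$ are infeasible, then $\beta>\ell$ and $\|\lambda^j\|_\infty\ge\kappa\beta>u$. If $\kappa\beta<\ell$ and all $x^j$ are feasible, then $\|\lambda^j\|_\infty\le\kappa\beta<\ell$. In both cases we reach a contradiction. □

## 3 The construction

A *circuit with $k\ge1$ gates* is a list of affine functions $A_j,B_j$ of $(z_0,\dots,z_{j-1})$, for $j=1,\dots,k$, with rational coefficients. On input $b$ it computes

$$\bar z_0(b)=b,\qquad\bar z_j(b)=\max\{A_j(\bar z(b)),B_j(\bar z(b))\},\qquad g(b)=\bar z_k(b).$$

Circuits can form affine combinations, maxima and minima. In particular, they compute every continuous piecewise linear function with finitely many pieces and rational data.

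Let $D\ge1$ be an integer that bounds the sum of the absolute values of the coefficients, including the constant term, of each $A_j$ and $B_j$. Then $\bar z_j(\cdot)$ is $D^j$-Lipschitz.

We first make a parametric linear program evaluate $g$. We then make the penalty weight act as its parameter.

**The polytope.** Put

$$E=3D,\qquad\alpha=E^{-k}/8,\qquad N=\lceil\log_2(1/\alpha)\rceil.$$

Let $Q$ be the set of points $z=(z_0,\dots,z_k,y_1,\dots,y_N)$ that satisfy, with $y_0=z_0$,

$$\begin{array}{llll}A_j(z)\le z_j,&B_j(z)\le z_j,&z_j\le E^j&(j=1,\dots,k),\\ 0\le y_j,&y_j\le2y_{j-1},&y_j\le2-2y_{j-1}&(j=1,\dots,N).\end{array}$$

We write these $J=3k+3N$ inequalities as $a_j^Tz\le d_j$.

On $Q$, the coordinates $z_0,y_1,\dots,y_N$ lie in $[0,1]$. If $|z_i|\le E^i$ for all $i<j$, then $|A_j(z)|,|B_j(z)|\le E^j/3$. Three facts follow by induction:

- $|z_j|\le E^j$ on $Q$.
- For $b\in[0,1]$, the values $\bar z_j(b)$ satisfy the first row of inequalities.
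- The point $\hat z$ with $\hat z_0=\hat y_j=1/2$ and $\hat z_j=E^j-1$ for $j\ge1$ satisfies every inequality with slack at least $1/2$.

Define the linear functions

$$\pi(z)=z_0-\sum_{j=1}^N4^{-j}y_j,\qquad c(z)=\frac{\pi(z)}2+\alpha\sum_{j=1}^kE^{-j}z_j,\qquad h(z)=E^{-k}z_k.$$

**Lemma 3.1** *On $Q$ we have $|c|\le1$ and $|h|\le1$. If $b\in[0,1]$ and $z\in Q$ minimizes $c(z)-bz_0$ over $Q$ up to an error $\alpha^2/4$, then $|z_k-g(b)|\le1/2$.*

*Proof.* On $[0,1]$, let $T(y)=\min\{2y,2-2y\}$ and $\chi(y)=y-y^2$. Then $4\chi(y)=T(y)+\chi(T(y))$, and $y+\chi(y)$ is increasing. So on $Q$ we have $4\chi(y_{j-1})\ge y_j+\chi(y_j)$, with equality if $y_j=T(y_{j-1})$. Iterating,

$$\pi(z)\ge z_0^2+4^{-N}\chi(y_N),\quad\text{with equality if }y_j=T(y_{j-1})\text{ for all }j.\tag{4}$$

In particular $0\le\pi\le1$ and $|c|\le1/2+\alpha k\le1$. The bound on $h$ is clear.

For $z\in Q$, put $e_j=z_j-\max\{A_j(z),B_j(z)\}\ge0$ and $\Delta_j=z_j-\bar z_j(z_0)$. Then $\Delta_0=0$ and $|\Delta_j-e_j|\le D\max_{i<j}|\Delta_i|$. By induction,

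$$|\Delta_j-e_j|\le\sum_{1\le i<j}D^{j-i}e_i.$$

Since $E=3D$, it follows that

$$\sum_{j=1}^kE^{-j}\Delta_j\ge\frac12\sum_{i=1}^kE^{-i}e_i\ge\frac12E^{-k}|\Delta_k|=4\alpha|\Delta_k|.$$

The function $\Phi=\sum_{j=1}^kE^{-j}\bar z_j$ is $\frac12$-Lipschitz. With $a=|z_0-b|$, the last display and (4) give

$$c(z)-bz_0\ge\frac{a^2}2-\frac{b^2}2+\alpha\Phi(b)-\frac{\alpha a}2+4\alpha^2|\Delta_k|.$$

Now consider the point of $Q$ with coordinates $\bar z_j(b)$ and $y_j=T(y_{j-1})$. By (4), its objective value is at most $-b^2/2+\alpha\Phi(b)+\alpha^2/8$. Comparing the two values for a point $z$ as in the statement, we get

$$\frac12\Big(a-\frac\alpha2\Big)^2+4\alpha^2|\Delta_k|\le\frac{\alpha^2}2.$$

Hence $a\le3\alpha/2$ and $|\Delta_k|\le1/8$. Finally, $|z_k-g(b)|\le|\Delta_k|+D^ka\le1/8+3/16<1/2$. □

**The linear program.** We normalize $u=1$. Let $\ell,\varepsilon\in(0,1)$ be rational, and let $m=J+7$. Fix an integer $\Gamma$, depending only on $\theta$, such that

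$$\Gamma\ge1/\kappa,\qquad\Gamma\ge\theta(0)/\kappa,\qquad\theta'(-1/\Gamma)>2\kappa/3.$$

Choose rational constants in the following order:

- $\rho=\min\{\alpha^2/28,\ \varepsilon/2\}$ and $R=\Gamma(m+1/\rho)$.
- $\omega\in(0,1]$ such that $|\theta'(t)-\kappa|\le\kappa\rho$ for $|t|\le2\omega$.
- $\delta=\omega\ell/(5m\Gamma)$ and $\gamma=\delta\rho^3/(m\Gamma)$.
- $M\ge\gamma^{-2}$ such that $2\Gamma\,\theta(-\sqrt M/2)\le\gamma$.

These choices are possible by (ii) and the continuity of $\theta'$. They imply $\delta\le\ell/24$, $\gamma/\rho\le\omega$ and $1/M\le\ell/3$.

The program has the variables $x=(z,t,w_1,w_2,w_3)$:

$$(LP)\qquad\begin{array}{rl}\text{minimize}&f_0(x)=\delta c(z)+\ell t/4+w_1+w_2+\ell w_3\\ \text{subject to}&f_1(x)=-\delta z_0-w_1\le0\\ &f_2(x)=\delta\rho\,h(z)-w_2\le0\\ &f_3(x)=-w_3\le0\\ &f_4(x)=-t\le0\\ &f_5(x)=-Mw_1\le0\\ &f_6(x)=-Mw_2\le0\\ &f_{6+j}(x)=M(a_j^Tz-d_jt)\le0,\quad j=1,\dots,J\\ &f_m(x)=f_0(x)-R\le0.\end{array}$$

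The first constraint is so flat in $z$ that its penalty acts as a linear term with slope $\kappa\beta$. This feeds the weight into the circuit. The second constraint reports the sign of the output. The variables $w_i$ fix the range of the multipliers.

**Lemma 3.2** *The feasible set of (LP) is bounded and has interior points, and $x=0$ is the only optimal solution. The least and greatest sup norms of the multipliers are $\ell$ and $1$. Every multiplier satisfies*

$$\lambda_1+M\lambda_5=\lambda_2+M\lambda_6=1,\qquad\lambda_3=\ell,\qquad\lambda_4\le\ell/3,\qquad\lambda_i\le1/M\quad(5\le i<m).\tag{5}$$

*Proof.* At a feasible point we have $t\ge0$, $w\ge0$ and $z\in tQ$. For $t=0$, the last assertion uses the boundedness of $Q$. Therefore $f_0(x)\ge\ell t/5+w_1+w_2+\ell w_3$. This shows that $0$ is the only optimal solution. Together with $f_0(x)\le R$, it shows that the feasible set is bounded. Small positive multiples of $(\hat z,1,1,1,1)$ are interior points.

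The multipliers are the vectors $\lambda\ge0$ with $\lambda_m=0$ and

$$f_0+\sum_{i=1}^{m-1}\lambda_if_i\equiv0.\tag{6}$$

The coefficients of $w$ in (6) give the equations in (5). Evaluating (6) at $(\zeta,1,0,0,0)$ gives, for every $\zeta$,

$$\delta\big[c(\zeta)-\lambda_1\zeta_0+\lambda_2\rho h(\zeta)\big]+\frac\ell4=\lambda_4+M\sum_{j=1}^J\lambda_{6+j}(d_j-a_j^T\zeta).\tag{7}$$

At $\zeta=\hat z$, the left side is at most $2\delta+\ell/4\le\ell/3$, and all slacks are at least $1/2$. This proves the rest of (5). It follows that $\|\lambda\|_\infty=\max\{\lambda_1,\lambda_2,\ell\}$.

Conversely, take any $\lambda_1,\lambda_2\in[0,1]$. On the cone $\{t\ge0,\ a_j^Tz\le d_jt\text{ for all }j\}$,

$$\delta[c(z)-\lambda_1z_0+\lambda_2\rho h(z)]+\ell t/4\ge(\ell/4-3\delta)t\ge0.$$

By Farkas' lemma, $(\lambda_1,\lambda_2)$ extends to a multiplier. So the norms fill the interval $[\ell,1]$. □

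In particular, (LP) satisfies the hypotheses (H1) and (H2) of [8]: its relaxed feasible sets are bounded, and the Mangasarian-Fromovitz condition holds.

The next lemma rests on one observation. Since the constraints other than $f_m$ are homogeneous, each penalized minimizer yields an *exact* multiplier of (LP). The bounds (5) then force the auxiliary constraints to hold.

**Lemma 3.3** *Let $b=\kappa\beta\in[\ell,1]$ and $r\in(0,1]$. Let $x$ minimize $f_{\beta,r}$, and write $x/r=(z,t,w_1,w_2,w_3)$. Then:*

*(a) All constraints other than $f_2$ and $f_3$ hold strictly at $x$. If $b\ge\ell+\varepsilon$, then $f_3(x)<0$ as well.*

*(b) $t>1/\Gamma$, and $\zeta=z/t$ satisfies $|\zeta_k-g(b)|\le1/2$.*

*(c) If $b\le1-\varepsilon$, then $w_2\le\gamma/\rho$.*

*Proof.* Put $\bar x=x/r$. Since $b\le1$, we have $\beta\le\Gamma$ and $\beta\theta(0)\le\Gamma$.

*The last constraint.* We have $f_0(x)\le f_{\beta,r}(x)\le f_{\beta,r}(0)\le rm\Gamma$. Since $r\le1$,

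$$f_m(x)/r\le m\Gamma-R=-\Gamma/\rho<0.$$

By (iv), the number $\nu=\beta\theta'(f_m(x)/r)$ is at most $\rho$. Put $\sigma=b/(1+\nu)$. Then $b-\rho\le\sigma\le b$ and $\sigma\ge\ell/2$.

*The multiplier.* Define $\lambda_m=0$ and

$$\lambda_i=\frac\sigma\kappa\,\theta'(f_i(\bar x))\qquad(1\le i<m).$$

Dividing the equation $\nabla f_{\beta,r}(x)=0$ by $1+\nu$ gives (6). Hence $\lambda\in\Lambda$, and (5) holds.

Since $\theta'$ is nondecreasing, $\lambda_i<\sigma$ implies $f_i(\bar x)<0$. By (5), this applies to $4\le i<m$. Thus $t,w_1,w_2>0$ and $\zeta\in Q$. It follows that $f_1(\bar x)<0$, and so $\lambda_1\le\sigma$. If $b\ge\ell+\varepsilon$, then $\sigma>\ell=\lambda_3$, so $f_3(\bar x)<0$. This proves (a).

*Bounds on $t$.* We have $\theta'(-t)=\kappa\lambda_4/\sigma\le2\kappa/3$, so $t>1/\Gamma$. By (6) and (iv),

$$\frac{\ell t}5\le f_0(\bar x)-\ell w_3=-\sum_{i\ne3}\lambda_if_i(\bar x)\le m\Gamma.$$

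Hence $\delta t\le\omega$.

*Complementarity.* Let $5\le i<m$ and $\tau=-f_i(\bar x)>0$. If $\tau\le\sqrt M$, then $\lambda_i\tau\le M^{-1/2}$ by (5). Otherwise $\lambda_i\tau\le2\Gamma\theta(-\sqrt M/2)$ by (v). In both cases,

$$-\lambda_if_i(\bar x)\le\gamma\qquad(5\le i<m).\tag{8}$$

For $i=5$ and $i=6$, this reads $(1-\lambda_1)w_1\le\gamma$ and $(1-\lambda_2)w_2\le\gamma$.

*The input of the circuit.* Suppose that $\lambda_1<\sigma-\rho$. Then $1-\lambda_1>\rho$, so $w_1\le\gamma/\rho\le\omega$. This gives $|f_1(\bar x)|\le\delta t+w_1\le2\omega$. By the choice of $\omega$, we get $\lambda_1\ge\sigma(1-\rho)\ge\sigma-\rho$, a contradiction. Therefore $|\lambda_1-b|\le2\rho$.

*The output of the circuit.* The last term of (7) is nonnegative on $Q$. At our point $\zeta$ it is at most $m\gamma/t\le\delta\rho$, by (8). So $\zeta$ minimizes the bracket in (7) over $Q$ up to an error $\rho$. On $Q$, the bracket differs from $c(\zeta)-b\zeta_0$ by at most $3\rho$. Hence $\zeta$ minimizes the latter function up to an error $7\rho\le\alpha^2/4$. Lemma 3.1 now gives (b).

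Finally, $f_2(\bar x)\le\delta t\le\omega$, so $\lambda_2\le\sigma+\rho$. If $b\le1-\varepsilon$, then $1-\lambda_2\ge\varepsilon-\rho\ge\rho$, and (c) follows from (8). □

We can now state the main result.

**Theorem 3.4** *Let $\theta$ satisfy (i)–(iii). Let $g$ be computed by a circuit with $k$ gates and coefficient bound $D$, and let $\ell,\varepsilon\in(0,1)$ be rational. There is a linear program with rational data and $O(k\log(3D))$ variables and constraints, with the following properties.*

*Its feasible set is bounded and has interior points, its optimal solution is unique, and the least and greatest sup norms of its multipliers are $\ell$ and $1$. For every $r\in(0,1]$:*

*(a) If $\ell+\varepsilon\le\kappa\beta\le1$ and $g(\kappa\beta)\le-1$, then $f_{\beta,r}$ has minimizers and all of them are interior points.*

*(b) If $\ell\le\kappa\beta\le1-\varepsilon$ and $g(\kappa\beta)\ge1$, then no minimizer of $f_{\beta,r}$ is feasible.*

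*For a fixed $\theta$ satisfying (T1), the program can be computed in time polynomial in the binary lengths of the circuit, $\ell$ and $\varepsilon$.*

*Proof.* Take (LP), whose general properties are given by Lemma 3.2. In the notation of Lemma 3.3,

$$f_2(x)/r=\delta\rho\,t\,h(\zeta)-w_2.$$

(a) Minimizers exist by Lemma 2.1, because $\beta\ge\kappa\beta>\ell$. By Lemma 3.3, all constraints except possibly the second hold strictly. Moreover $h(\zeta)<0$ and $w_2>0$, so the second holds strictly too.

(b) By Lemma 3.3 we have $h(\zeta)\ge E^{-k}/2\ge\rho$, $t>1/\Gamma$ and $w_2\le\gamma/\rho$. Hence

$$f_2(x)/r\ge\frac{\delta\rho^2}\Gamma-\frac{\delta\rho^2}{m\Gamma}>0.$$

Under (T1) we may take $\omega=\frac12(\rho/(C\Gamma))^p$ and $M=4(2C\Gamma/\gamma)^{2p}$. All coefficients of (LP) can then be computed in polynomial time. □

In what follows, $V(\xi)=|2\xi-1|$ and $V^k$ is its $k$-th iterate. One gate computes $V$.

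**Corollary 3.5** *For every $\theta$ satisfying (i)–(iii), there are linear programs with at most $m$ constraints and $u=2\ell$ for which $G$ has $2^{\Omega(m)}$ connected components.*

*If $\theta$ is semialgebraic, then $G$ has $2^{O(m)}$ components for every linear program with $m$ constraints that satisfies (A1) and (A2). The constant depends only on $\theta$.*

*Proof.* Take $\ell=1/2$, $\varepsilon=1/8$ and $g(b)=4V^k(4b-5/2)-2$. This circuit has $k+1$ gates and $D=14$, so $m=O(k)$. For $j=0,\dots,2^k$, induction on $k$ shows that $V^k(j/2^k)$ is $1$ for even $j$ and $0$ for odd $j$. By Theorem 3.4, the weight $(5/8+j/2^{k+2})/\kappa$ belongs to $G$ exactly when $j$ is odd. Thus $G$ has at least $2^{k-1}$ components.

For the upper bound we use the following case of quantifier elimination [2, Theorem 14.16]. Consider a formula with $s$ polynomials of degree at most $d\ge2$, one block of $q$ quantified variables, and at most two free variables. It is equivalent to a quantifier-free formula with $(sd)^{O(q)}$ polynomials of degree $d^{O(q)}$.

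By (A1), the constraint matrix has rank $n$, so $n\le m$. Split the graph of $\theta'$ into finitely many pieces, each given by polynomial equations and strict inequalities, and each contained in $\{t>0\}$ or in $\{t\le0\}$. A point $x$ minimizes $f_{\beta,r}$ if and only if there are points $(t_i,\mu_i)$ on this graph with

$$rt_i=f_i(x),\qquad\nabla f_0+\beta\sum_i\mu_i\nabla f_i=0.$$

There are $2^{O(m)}$ ways to choose a piece for every $i$. For each choice, replace every inequality $P>0$ by $Pw^2=1$ with a new variable $w$, and sum the squares of all the equations. The result is one equation of bounded degree in $\beta$, $r$ and $O(m)$ other variables. Its projection on the $(\beta,r)$ plane is described by $2^{O(m)}$ polynomials of degree $2^{O(m)}$.

A positive pair is feasible if and only if it lies in one of these projections, and in none that uses a piece inside $\{t>0\}$. Now eliminate, one at a time, the two quantifiers in "there is $r_0>0$ such that $(\beta,r)$ is feasible for all $r\in(0,r_0)$". This describes $G$ by $2^{O(m)}$ univariate polynomials of degree $2^{O(m)}$, which proves the bound. □

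**An example.** Monotonicity in $\beta$ already fails in a very small problem:

$$\begin{array}{rl}\text{minimize}&70x_1+42x_2\\ \text{subject to}&-x_1\le0,\quad-x_2\le0,\quad-10x_1-5x_2\le0.\end{array}$$

Here $\Lambda=\{(10s,\,7+5s,\,7-s)\mid0\le s\le7\}$, so $\ell=7$ and $u=70$. Use the centered rectangular pulse, for which $\theta'(t)=t+1/2$ on $[-1/2,1/2]$. Substitution in the optimality conditions shows that the minimizer is

$$x=\frac r{18\beta}\,(40-\beta,\ 4\beta-106)\quad\text{for }9\le\beta\le130,$$

$$x=r\Big(\frac12-\frac{70}\beta,\ \frac12-\frac{42}\beta\Big)\quad\text{for }\beta\ge130.$$

It is unique because $f_{\beta,r}$ is strictly convex near it. Lemma 2.1 excludes $\beta<14$. Hence

$$G=[26.5,\,40]\cup[140,\infty).$$

The weight $32$ is feasible, while $64$ and $128$ are not. The exact penalty works for every $\beta>7$.

**Computational aspects.** Both ends of (2) are easy to compute for a linear program. We now show that the position of $\beta^-$ and $\beta^+$ between them is not.

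**Theorem 3.6** *Fix $\theta$ satisfying (i)–(iii) and (T1), and rational numbers $0<\ell<u$ and $0<\varepsilon<(u-\ell)/2$. Consider linear programs with rational data in binary, a bounded feasible set, interior points, a unique optimal solution, and least and greatest multiplier norms $\ell$ and $u$. On this class, it is NP-hard to distinguish*

*(a) $\kappa\beta^-\le\ell+\varepsilon$ from $\kappa\beta^-\ge u-\varepsilon$;*

*(b) $\kappa\beta^+\ge u-\varepsilon$ from $\kappa\beta^+\le\ell+\varepsilon$.*

*Moreover, there is $c_0>0$ such that, unless P = NP, neither $\beta^-$ nor $\beta^+$ can be approximated in polynomial time within a factor $2^{S^{c_0}}$ on linear programs of binary length $S$ satisfying (A1) and (A2).*

*Proof.* By scaling, assume $u=1$. Take a 3-SAT formula with $q$ variables. For $\xi\in\mathbb R$, put $\xi_1=\xi$ and $\xi_{i+1}=V(\xi_i)$. Give the $i$-th variable the value $2\xi_i-1$, and its negation the value $1-2\xi_i$. Let $\Psi(\xi)$ be the minimum, over the clauses, of the largest value of a literal in the clause. The function

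$$H=2^{q+2}\Psi-1$$

has a circuit of polynomial length.

If $\Psi(\xi)>0$, we satisfy the formula by declaring the $i$-th variable true when $\xi_i>1/2$. So $H\le-1$ everywhere if the formula is unsatisfiable.

Conversely, take a satisfying assignment. Put $\xi_{q+1}=1/2$ and $\xi_i=(1\pm\xi_{i+1})/2$, with the plus sign when the $i$-th variable is true. Then $V(\xi_i)=\xi_{i+1}$, and every $\xi_i$ is a multiple of $2^{-q-1}$ in $(0,1)$. The true literal of the $i$-th variable has the value $\xi_{i+1}\ge2^{-q-1}$. Hence $H(\xi_1)\ge1$.

We apply Theorem 3.4 with $\varepsilon/2$ in place of $\varepsilon$.

(a) Let $g(b)=-H(\xi(b))$, where $\xi(\cdot)$ is affine and maps $[\ell+\varepsilon/2,\ell+\varepsilon]$ onto $[0,1]$. If the formula is satisfiable, some weight with $\kappa\beta\le\ell+\varepsilon$ is feasible. Otherwise, Theorem 3.4 excludes $\ell\le\kappa\beta\le1-\varepsilon/2$ and Lemma 2.1 excludes $\kappa\beta<\ell$.

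(b) Let $g(b)=H(\xi(b))$, where now $\xi(\cdot)$ maps $[1-\varepsilon,1-\varepsilon/2]$ onto $[0,1]$. If the formula is satisfiable, some weight with $\kappa\beta\ge1-\varepsilon$ is not feasible. Otherwise, every weight with $\kappa\beta\ge\ell+\varepsilon/2$ is feasible. This follows from Theorem 3.4 for $\kappa\beta\le1$ and from Lemma 2.1 for $\kappa\beta>1$.

Both reductions are polynomial in the lengths of $\ell$ and $\varepsilon$ as well. For a formula of length $s\ge2$, take $\ell=\varepsilon=2^{-s}$. The two cases then differ by a factor of at least $2^{s-2}$, while $S\le s^a$ for a constant $a$. Any positive $c_0<1/a$ gives the last assertion. □

**Remarks.** *The doubling rule.* Theorem 3.4 holds for all $r\in(0,1]$, so it applies to the actual iterates of the algorithm in [8]. Given an integer $K\ge1$, scale the construction so that $\ell+\varepsilon\le\kappa$ and $u-\varepsilon\ge\kappa2^K$. Take $g\ge1$ at the points $\kappa2^j$, $0\le j<K$, and $g\le-1$ outside small neighborhoods of these points. The algorithm then raises the weight to at least $2^K$. Yet the weights in $[1,\infty)$ that are not feasible lie in a set of arbitrarily small length.

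*The size of the violations.* Our results concern exact feasibility, and the violations in (LP) are very small. This is forced when the changes are close together. Let $x$ and $x'$ be minimizers for $(\beta,r)$ and $(\beta',r)$, with $\beta'>\beta$ and $x$ feasible. Put $t_i=f_i(x)/r$ and $t_i'=f_i(x')/r$. Each point minimizes its own Lagrangian, so $\sum_i(\beta\theta'(t_i)-\beta'\theta'(t_i'))(t_i-t_i')\le0$. By convexity,

$$\beta\sum_i(\theta'(t_i)-\theta'(t_i'))(t_i-t_i')\le(\beta'-\beta)\sum_i\theta'(t_i')(t_i-t_i')\le(\beta'-\beta)\,m\theta(0).$$

Thus every violated constraint satisfies $t_i'(\theta'(t_i')-\kappa)\le m\theta(0)(\beta'/\beta-1)$. When $\theta''(0)>0$, exponentially many changes between $\beta$ and $2\beta$ therefore require some exponentially small violations.

*The scaling of the rows.* The coefficients of (LP) span an exponential range, and we do not claim strong NP-hardness. Unequal row norms are not essential, however, provided that $\theta$ is not affine on a neighborhood of $0$. Replace the objective by $2f_0(x/B)$, and each constraint by the pair $f_i(x/B)\pm s_i\le0$, where $s_i$ is a new variable. For large $B$, every row has sup norm $1$. The multipliers are duplicated, so $\ell$ and $u$ do not change.

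By convexity, $(x,s)$ is a penalized minimizer exactly when $x/B$ was one and $\theta_r$ is affine between $f_i(x/B)-s_i$ and $f_i(x/B)+s_i$ for all $i$. Hence interior minimizers give feasible minimizers, and infeasible ones give infeasible ones.

## 4 The convex case

For non-smooth convex problems, we can prescribe feasibility exactly, as a function of both parameters. Fix $0<\ell<u$ and put

$$I=(\ell/\kappa,\ u/\kappa),\qquad U=I\times(0,\infty).$$

We begin with a problem whose penalized minimizer determines $\beta$ and $r$. Let $q(x_1,x_2)=\ell x_1+(x_1^2+x_2^2)/2$. For $(\beta,r)\in U$, let $X(\beta,r)$ be the unique minimizer of

$$F(x_1,x_2)=q(x_1,x_2)+\beta\theta_r(-x_1)+\beta\theta_r(-x_2).$$

**Lemma 4.1** *Under (T2), the map $X$ is a homeomorphism of $U$ onto an open subset of $(0,\infty)^2$.*

*Proof.* The optimality conditions are

$$\ell+X_1=\beta\theta'(-X_1/r),\qquad X_2=\beta\theta'(-X_2/r).\tag{9}$$

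The function $s\mapsto s-\beta\theta'(-s/r)$ is strictly increasing in $s$ and jointly continuous in $(s,\beta,r)$. It takes the values $-\kappa\beta<-\ell<0$ at $0$, $X_1$ and $X_2$ respectively. Hence $X$ is continuous and $0<X_1<X_2$.

Dividing the equations in (9) gives

$$\log\frac{X_2}{\ell+X_1}=\psi(\log X_2-\log r)-\psi(\log X_1-\log r).$$

For fixed $X_1<X_2$, the right side is strictly monotone in $r$ where it is finite, by (T2). So $X$ determines $r$, and then (9) determines $\beta$. Thus $X$ is injective, and the conclusion follows from invariance of domain. □

**Theorem 4.2** *Let $\theta$ satisfy (i)–(iii) and (T2), and let $Z$ be a relatively closed subset of $U$. There is a function $f_0$ on $\mathbb R^3$, the maximum of two $C^\infty$ convex functions, such that the problem*

$$\text{minimize }f_0(x)\quad\text{subject to }-x_i\le0,\ i=1,2,3,$$

*has a unique optimal solution and has least and greatest multiplier norms $\ell$ and $u$. A pair $(\beta,r)\in U$ is feasible if it belongs to $Z$. Otherwise, no minimizer of $f_{\beta,r}$ is feasible.*

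*Proof.* Let $Y$ be the closure of $X(Z)\cup\{0\}$ in $\mathbb R^2$. By Lemma 4.1, for $(\beta,r)\in U$ we have $X(\beta,r)\in Y$ if and only if $(\beta,r)\in Z$.

We use Whitney's construction of a smooth function with a given zero set. Write the complement of $Y$ as a countable union of open discs. For each disc, take a nonnegative $C^\infty$ function that is positive exactly on it. Adding these functions with small enough positive coefficients gives a $C^\infty$ function $\varphi\ge0$ with zero set $Y$ and $\|\nabla^2\varphi\|\le1/u$. Its gradient vanishes on $Y$. Define

$$f_0(x)=q(x_1,x_2)+u\,\big(x_3+\varphi(x_1,x_2)\big)^+.$$

This is the maximum of $q$ and $q+u\varphi+ux_3$, and both are convex. On the feasible set, $f_0$ is positive except at $0$, where it vanishes. The multiplier set is $\partial f_0(0)=\{(\ell,0,s)\mid0\le s\le u\}$, so the extreme norms are $\ell$ and $u$.

The penalized function is

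$$f_{\beta,r}(x)=F(x_1,x_2)+u(x_3+\varphi)^++\beta\theta_r(-x_3).$$

Since $0<\kappa\beta<u$,

$$u(x_3+\varphi)^++\beta\theta_r(-x_3)\ge ux_3^+-\kappa\beta x_3+\beta\theta_r(0)\ge\beta\theta_r(0).$$

Equality holds throughout if and only if $x_3=0$ and $\varphi=0$. So for $(\beta,r)\in Z$, the only minimizer is $(X(\beta,r),0)$, which is feasible.

Conversely, let $x$ be a feasible minimizer for some $(\beta,r)\in U$. If $x_3+\varphi>0$, the partial derivative of $f_{\beta,r}$ with respect to $x_3$ is

$$u-\beta\theta'(-x_3/r)\ge u-\kappa\beta>0,$$

which is impossible. Hence $x_3=0$ and $(x_1,x_2)\in Y$. The point $x$ then lies on the surface $x_3=-\varphi$, where $f_{\beta,r}$ equals $F+\beta\theta_r(\varphi)$. This function is minimized at $(x_1,x_2)$, and $\nabla\varphi=0$ there, so $\nabla F(x_1,x_2)=0$. Thus $X(\beta,r)=(x_1,x_2)\in Y$, and $(\beta,r)\in Z$. □

For strictly convex penalties, no other sets can occur.

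**Theorem 4.3** *Let $\theta$ be strictly convex and satisfy (i)–(iii) and (T2), as do the softplus and hyperbolic penalties. Consider all convex problems that satisfy (A1) and (A2) and have least and greatest multiplier norms $\ell$ and $u$, where $0<\ell<u$.*

*(a) The sets of feasible pairs in $U$ that occur are exactly the relatively closed subsets of $U$.*

*(b) The sets $G\cap I$ that occur are exactly the $F_\sigma$ subsets of $I$.*

*Each of these sets occurs with three variables and three linear constraints.*

*Proof.* (a) By Theorem 4.2, we only need to show that the set of feasible pairs is closed in $U$. Let feasible pairs $(\beta_j,r_j)$ converge to $(\beta,r)\in U$, and take minimizers $x^j$. They are feasible, and comparison with an optimal solution gives $f_0(x^j)\le v+\beta_jr_jm\theta(0)$. By (A1) and convexity, they are bounded. An accumulation point $x$ is a feasible minimizer of $f_{\beta,r}$.

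Any other minimizer $x'$ has $f_i(x')=f_i(x)$ for $i=1,\dots,m$. Otherwise, since $\theta$ is increasing and strictly convex, the midpoint of $x$ and $x'$ would have a smaller value. Hence $(\beta,r)$ is feasible.

(b) We have

$$G\cap I=\bigcup_{j\ge1}\ \bigcap_{0<r\le1/j}\{\beta\in I\mid(\beta,r)\text{ is feasible}\},$$

which is an $F_\sigma$ set by (a). Conversely, let $W=\bigcup_jW_j$ with each $W_j$ closed in $I$. The sets $W_j\times(0,1/j]$ form a locally finite family of closed subsets of $U$, so their union $Z$ is closed in $U$. The problem that Theorem 4.2 associates with $Z$ has $G\cap I=W$. □

## References

[1] Auslender, A., Cominetti, R., Haddou, M. (1997): Asymptotic analysis for penalty and barrier methods in convex and linear programming. Mathematics of Operations Research **22**, 43–62.

[2] Basu, S., Pollack, R., Roy, M.-F. (2006): Algorithms in Real Algebraic Geometry, 2nd edition. Springer, Berlin.

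[3] Beach, B., Hildebrand, R., Huchette, J. (2022): Compact mixed-integer programming formulations in quadratic optimization. Journal of Global Optimization **84**, 869–912.

[4] Bertsekas, D. P. (1975): Necessary and sufficient conditions for a penalty method to be exact. Mathematical Programming **9**, 87–99.

[5] Disser, Y., Skutella, M. (2019): The simplex algorithm is NP-mighty. ACM Transactions on Algorithms **15**, Article 5.

[6] Fearnley, J., Goldberg, P. W., Hollender, A., Savani, R. (2024): The complexity of computing KKT solutions of quadratic programs. In: Proceedings of the 56th ACM Symposium on Theory of Computing.

[7] Gärtner, B., Jaggi, M., Maria, C. (2012): An exponential lower bound on the complexity of regularization paths. Journal of Computational Geometry **3**, 168–195.

[8] Gonzaga, C. C., Castillo, R. A. (2003): A nonlinear programming algorithm based on non-coercive penalty functions. Mathematical Programming **96**, 87–101.

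[9] Li, M., Grigas, P., Atamtürk, A. (2023): On the softplus penalty for constrained convex optimization. arXiv:2305.12603.

[10] Liu, B., Wang, C., Zhao, W. (2012): On the convergence of a smooth penalty algorithm without computing global solutions. Journal of Applied Mathematics, Article ID 620949.

[11] Mairal, J., Yu, B. (2012): Complexity analysis of the Lasso regularization path. arXiv:1205.0079.

[12] Murty, K. G. (1980): Computational complexity of parametric linear programming. Mathematical Programming **19**, 213–219.

[13] Pinar, M., Zenios, S. (1994): On smoothing exact penalty functions for convex constrained optimization. SIAM Journal on Optimization **4**, 486–511.

[14] Sharma, D. (2026): Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

[15] Tatarenko, T., Nedić, A. (2018): A smooth inexact penalty reformulation of convex problems with linear constraints. arXiv:1808.07749.

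[16] Truemper, K. (1975): Note on finite convergence of exterior penalty functions. Management Science **21**, 600–606.

[17] Yarotsky, D. (2017): Error bounds for approximations with deep ReLU networks. Neural Networks **94**, 103–114.

[18] Zangwill, W. I. (1967): Non-linear programming via penalty functions. Management Science **13**, 344–358.
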